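\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\pl}{\mathrm{pl}_n}
\newcommand{\LR}{\mathrm{LR}_n}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{What the $L_0$ penalty estimates in regression, cure and frailty models for interval censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A piecewise constant baseline hazard with cuts selected by the BIC is meant to be as flexible as a non-parametric baseline. It is also used as a parametric one, to build confidence intervals and to identify a cure fraction. The limit of this procedure is determined for interval-censored data and a true hazard of bounded variation. After division by $n^{1/5}(\log n)^{4/5}$, the centred BIC converges to an explicit weighted integral of $|\lambda'|^{2/5}$, where $\lambda$ is the baseline hazard. The number of cuts, their distribution and the estimation error follow with exact constants. In identified models such as the Cox model, and under a mild condition, the regression estimator is efficient and likelihood ratio tests may treat the cuts as fixed. In non-identified models, the estimator and its confidence regions collapse onto the parameter values with the flattest baseline. Without covariates, a hazard whose derivative stays below a negative constant thus produces a significant cure fraction although nobody is cured. Conversely, a cure fraction or a frailty variance is recovered from any window of follow-up when the baseline is constant on a weighted majority of that window.

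\noindent\textbf{Keywords}: BIC; Cure model; Frailty; Interval censoring; Partial identification; Piecewise constant hazard; Post-selection inference.
\end{abstract}

\section{Introduction}

When patients are examined at intermittent visits, the time of an event is only located between two examinations. The baseline hazard then does not drop out of the Cox likelihood and has to be modelled. Bouaziz, Lauridsen and Nuel~\cite{BLN} take it to be piecewise constant. They select its cuts by the BIC, using the adaptive ridge~\cite{FN,BN} to explore the $L_0$ penalised likelihood. Their aims are to estimate covariate effects, to locate the periods of high risk and to decide whether some patients are not susceptible to the event. They point out that their cure model needs no constraint on the tail of the survival function, and they suggest the same approach for frailty models and for mixtures of subgroups, the latter being identifiable only with a parametric baseline.

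The asymptotic theory in~\cite{BLN} assumes that the true hazard is a step function with cuts in a fixed grid, and it leaves out the cure model. For other hazards the number of cuts must grow with the sample size, and the model approaches a non-parametric one. It is then unclear whether parametric confidence intervals remain valid. It is even unclear what is being estimated, since the non-parametric model may not identify the cure fraction at all. The present paper answers both questions for the $L_0$ penalised estimator.

In the interval-censored Cox model, efficiency is known for the non-parametric maximum likelihood estimator~\cite{Huang,ZML} and for spline sieves whose dimension grows at a prescribed rate~\cite{ZHH}. Likelihood ratio tests are treated in~\cite{MV,WH}. These results do not cover knots chosen by maximising the likelihood. For jump-penalised least squares, consistency and rates of convergence beyond step functions are obtained in~\cite{B07,B09}, and the fused lasso is studied for hazards in~\cite{RBV}. The optimal density of knots for a known smooth function is classical~\cite{BS,AS}, and this is where the exponent $2/5$ below comes from. The fragile identification of cure and frailty models is also well documented~\cite{Farewell,LTS,ER,HS}. In~\cite{RW}, information is restored by restricting the baseline near the origin. In~\cite{BM}, simulations show that flexible baselines combined with flexible frailty laws lead to too much heterogeneity. Inference on a whole identified set by sieve likelihood is developed in~\cite{CTT}. We know of no earlier result saying which point of that set is picked by a data-driven choice of cuts.

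We show that the BIC attaches to each parameter $\theta$ compatible with the law of the data the cost
\[
J(\theta)=\int\big(W_\theta(t)\lambda_\theta'(t)^2/180\big)^{1/5}dt ,
\]
where $\lambda_\theta$ is the baseline that goes with $\theta$ and $W_\theta$ is an explicit information weight. The estimator converges to the minimisers of $J$, and all other values are rejected by the likelihood ratio test, including the true one if it is not a minimiser. The result holds for the ordinary BIC with completely free cuts. This is the main difficulty, because a search over free cuts can gain a multiple of $\log n$ per cut from the noise alone, which is the order of the penalty. We prove that only clustered cuts can realise this gain and that it never pays for them. When $\theta$ is identified, we prove that the estimator is efficient without undersmoothing. Here the penalty itself is used, scale by scale, to bound the score in the least favourable direction.

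Section~\ref{sec:model} introduces the model and Section~\ref{sec:est} the estimator. The asymptotic results are stated in Section~\ref{sec:asymp} and applied to cure and frailty models in Section~\ref{sec:cure}. All proofs are in the Supplementary Material.

\section{A general hazard model for interval censored data}\label{sec:model}

Let $T\in(0,\infty]$ be the event time and $Z$ a covariate vector, possibly absent, with compact support $\mathcal Z$. Each individual has visits $V_1<\dots<V_N$ in a window $[\sigma,\tau]$, where $\sigma>0$. The visits are independent of $T$ given $Z$. With $V_0=0$ and $V_{N+1}=\infty$, let $(L,R]$ be the interval between consecutive visits that contains $T$. We observe $n$ independent copies of $X=(L,R,Z)$. For $t\le\tau$ the survival function is modelled as
\[
S(t\mid z)=G(\theta,\Lambda(t),z),\qquad \Lambda(t)=\int_0^t\lambda(s)ds ,
\]
where $G$ is known and $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. The Cox model is $G=\exp(-ue^{\beta z})$. The cure model is $G=1-p+p\exp(-ue^{\beta z})$, where $p$ may depend on covariates. The gamma frailty model is $G=(1+\theta u)^{-1/\theta}$.

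Fix $0<\lambda_-<\lambda_+$. Let $\cL$ be the set of all $\Lambda$ such that $\lambda_-\le\lambda\le\lambda_+$ and $\lambda$ is constant on $[0,\sigma]$. The last requirement is no restriction, since there is no visit before $\sigma$. The true values are $\theta_0$, $\Lambda_0$, $\lambda_0$ and $S_0$. Given $Z=z$, let $g_1(t\mid z)$ and $g_\infty(t\mid z)$ be the densities of the first and last visits. Let $g_2(s,t\mid z)$ be the intensity of the pairs $(V_i,V_{i+1})$, $1\le i<N$, extended symmetrically to $s>t$. The following conditions are assumed throughout.
\begin{itemize}
\item[(C1)] $G$ and its derivatives up to order two in $(\theta,u)$ are jointly continuous for $z\in\mathcal Z$ and $(\theta,u)$ in a neighbourhood of $\Theta\times[0,\lambda_+\tau]$. There, $G>0$, $\partial_uG<0$ and $G(\theta,0,z)=1$.
\item[(C2)] $N\geq 1$ is bounded and $V_{i+1}-V_i\ge\sigma$. Uniformly in $z$, on $[\sigma,\tau]$: the functions $g_1,g_2,g_\infty$ are bounded; $g_1$ and $g_\infty$ are Lipschitz; $\int|g_2(s,t\mid z)-g_2(s,t'\mid z)|ds\le C|t-t'|$; and the visit intensity $g_1(t\mid z)+\int_\sigma^tg_2(s,t\mid z)ds$ is bounded away from zero.
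\item[(C3)] $\theta_0\in\Theta$, $\Lambda_0\in\cL$ and $\lambda_0$ has bounded variation.
\end{itemize}
Current status data correspond to $N=1$. Condition (C3) allows step functions, smooth hazards and smooth hazards with jumps. A function $\lambda$ of bounded variation is differentiable almost everywhere, and $\lambda'$ always denotes this pointwise derivative. Identifiability of $\theta$ is not assumed. Unless indicated otherwise, integrals over time run over $[\sigma,\tau]$.

\section{Estimation procedure with free cuts}\label{sec:est}

\subsection{The $L_0$ penalised likelihood}

With the convention $S(\infty\mid z)=0$, the likelihood is $\mathrm L_n(\theta,\Lambda)=\prod_i\{S(L_i\mid Z_i)-S(R_i\mid Z_i)\}$. For a finite set of cuts $\cC\subset(\sigma,\tau)$, let $\cL(\cC)$ consist of those $\Lambda\in\cL$ whose hazard is constant between consecutive points of $\cC\cup\{\sigma,\tau\}$. A \emph{fit} is a triple $\xi=(\theta,\cC,\Lambda)$ with $\Lambda\in\cL(\cC)$, and $K=|\cC|$ is its number of cuts. Up to a term that does not depend on $\xi$, its BIC is
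\[
D_n(\xi)=-2\log\frac{\mathrm L_n(\theta,\Lambda)}{\mathrm L_n(\theta_0,\Lambda_0)}+K\log n .
\]
A minimiser exists by compactness. Put
\[
k_n=(n/\log n)^{1/5},\qquad M_n=k_n\log n=nk_n^{-4}.
\]
A sequence of fits $\hat\xi=(\hat\theta,\hat\cC,\hat\Lambda)$ is a \emph{near-minimiser} if $D_n(\hat\xi)\le\min D_n+o_P(M_n)$. For instance, the minimiser over the subsets of a grid of mesh $o(k_n^{-2})$ is a near-minimiser (see the end of Section~\ref{sec:approx}).

Inference that treats the selected cuts as fixed is based on the profile log-likelihood and, for a closed set $\Theta'\subset\Theta$, on the likelihood ratio statistic
\[
\pl(\theta)=\max_{\Lambda\in\cL(\hat\cC)}\log \mathrm L_n(\theta,\Lambda),\qquad
\LR(\Theta')=2\Big\{\max_{\Theta}\pl-\max_{\Theta'}\pl\Big\}.
\]

\subsection{The identified set and the cost of a baseline}

Let $\Theta_0$ be the set of those $\theta\in\Theta$ for which some $\Lambda_\theta\in\cL$ satisfies $G(\theta,\Lambda_\theta(t),z)=S_0(t\mid z)$ on $[\sigma,\tau]\times\mathcal Z$. All the pairs $(\theta,\Lambda_\theta)$ give the same law to the data. The function $\Lambda_\theta$ is unique and its hazard $\lambda_\theta$ has bounded variation. Define
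\begin{align*}
\kappa(s,t,z)&=\frac{g_2(s,t\mid z)}{|S_0(s\mid z)-S_0(t\mid z)|},&
w(t,z)&=\frac{g_1(t\mid z)}{1-S_0(t\mid z)}+\frac{g_\infty(t\mid z)}{S_0(t\mid z)}+\int\kappa(s,t,z)ds ,
\end{align*}
with $\kappa=0$ if $|s-t|<\sigma$. For $\theta\in\Theta_0$ set
\[
W_\theta(t)=\E\big[w(t,Z)\,\partial_uG(\theta,\Lambda_\theta(t),Z)^2\big],\quad
j_\theta(t)=\Big(\frac{W_\theta(t)\lambda'_\theta(t)^2}{180}\Big)^{1/5},\quad J(\theta)=\int j_\theta(t)dt ,
\]
and set $J=\infty$ outside $\Theta_0$. The set $\Theta_0$ is compact and $J$ is continuous on it (Section~\ref{sec:prelim}). We write $J_*$ for the minimum of $J$ and $\Theta_*$ for the set of its minimisers.

\section{Asymptotic results}\label{sec:asymp}

The first theorem describes the procedure whether or not the model is identified. Let $\hat\chi^2$ be the chi-squared divergence of the fitted law of $X$ from the true one.

\begin{thm}\label{thm:main}
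Assume (C1)--(C3) and let $\hat\xi$ be any near-minimiser. The following limits hold in probability.
\begin{enumerate}
\item For every non-empty closed $\Theta'\subset\Theta$,
\[
M_n^{-1}\min_{\xi:\,\theta\in\Theta'}D_n(\xi)\longrightarrow\frac54\min_{\Theta'}J .
\]
\item $\dist(\hat\theta,\Theta_*)\to0$, $|\hat\cC|/k_n\to J_*$ and $k_n^4\hat\chi^2\to J_*/4$. If $\Theta_*=\{\theta_*\}$, the measure $k_n^{-1}\sum_{c\in\hat\cC}\delta_c$ converges weakly to $j_{\theta_*}(t)dt$.
\item If $\Theta'$ is closed and disjoint from $\Theta_*$, there is $c>0$ such that $\mathbb P[\LR(\Theta')\ge cM_n]\to1$.
\end{enumerate}
\end{thm}

The estimator therefore does not wander over the identified set. By 3., likelihood ratio confidence regions shrink to $\Theta_*$, and their coverage tends to zero whenever $\theta_0\notin\Theta_*$. Lack of identifiability does not show up as a flat profile likelihood.

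The survival function itself is estimated in $L^2$ at the rate $(\log n/n)^{2/5}$, to be compared with $n^{-1/3}$ for the non-parametric maximum likelihood estimator. The cuts should be interpreted with care. They appear wherever the fitted baseline has a slope, with a density that also depends on the visit schedule. Jumps of the hazard do not contribute to $J$.

The second theorem concerns identified models. For an interval $I$, let $\cE(f,I)$ be the squared $L^2(I)$ distance from $f$ to the affine functions. Consider the condition
\begin{equation}\label{eq:F}
\ell\,\log\inf\big\{\cE(\Lambda_0,I):I\subset[\sigma,\tau],\ |I|=\ell\big\}\longrightarrow0\quad\text{as }\ell\to0 .
\end{equation}
It excludes hazards that are exponentially close to a constant on short intervals. For a non-constant hazard that is analytic on $[\sigma,\tau]$, the zeros of $\lambda_0'$ have finite order. The infimum is then bounded below by a power of $\ell$, and \eqref{eq:F} holds. Let $s^*$ and $\cI$ be the efficient score and the efficient information for $\theta$ when the baseline is unspecified; they are constructed in Section~\ref{sec:proof2}.

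\begin{thm}\label{thm:eff}
Assume (C1)--(C3). Suppose that $\Theta_0=\{\theta_0\}$, that $\theta_0$ is interior to $\Theta$, that $\cI$ is non-singular and that $\lambda_0$ takes its values in a compact subset of $(\lambda_-,\lambda_+)$. Suppose that either
\begin{itemize}
\item[(a)] \eqref{eq:F} holds and $\hat\xi$ minimises $D_n$, or
\item[(b)] $\hat\xi$ minimises $D_n$ among the fits whose cuts include those dividing $[\sigma,\tau]$ into $\lceil\log^2n\rceil$ equal parts.
\end{itemize}
Then:
\begin{enumerate}
\item $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\cI^{-1}s^*(X_i)+o_P(1)$, which converges in distribution to $\mathcal N(0,\cI^{-1})$.
\item If $\Theta'$ is obtained by fixing $d_1$ coordinates of $\theta$ at their true values, then $\LR(\Theta')$ converges in distribution to a chi-squared variable with $d_1$ degrees of freedom.
\end{enumerate}
\end{thm}

In the Cox model, the assumptions on $\Theta_0$ and $\cI$ hold as soon as the covariance matrix of $Z$ is non-singular. Treating the cuts as fixed, as recommended in~\cite{BLN}, is thus correct for the regression parameter even though the fitted model is false for every $n$. This agrees with the coverage they observe with a Weibull baseline. Version (b) applies to step functions as well. Its compulsory cuts cost only $O(\log^3n)$, so Theorem~\ref{thm:main} still applies to it.

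\section{Cure fraction and frailty}\label{sec:cure}

Suppose now that there are no covariates and that an individual has hazard $Y\lambda(t)$, where $Y\ge0$ is unobserved. Then $G(\theta,u)=\E_\theta e^{-uY}$. A Bernoulli variable $Y$ gives the cure model, and a two-point law gives a mixture of two subgroups with proportional hazards. We call $\theta$ \emph{homogeneous} if $Y$ is degenerate, and denote by $\Theta_{\rm hom}$ the closed set of such values.

Let $h=-S_0'/S_0$ be the hazard of the whole population and let $\omega=(wS_0^2/180)^{1/5}$. For $\theta\in\Theta_0$, let $c_\theta(t)$ be the squared coefficient of variation of $Y$ given $T>t$ under $(\theta,\Lambda_\theta)$. It equals $\pi/(S_0(t)-\pi)$ in the cure model with cure fraction $\pi=1-p$, and it equals $\theta$ in the gamma model.

\begin{thm}\label{thm:cure}
Assume (C1)--(C3) and let $\hat\xi$ be a near-minimiser. For $\theta\in\Theta_0$,
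\begin{equation}\label{eq:Jfrail}
J(\theta)=\int\omega(t)\,\big|h'(t)+h(t)^2c_\theta(t)\big|^{2/5}dt .
\end{equation}
\begin{enumerate}
\item Suppose that $h'\le-\eta<0$ almost everywhere on $[\sigma,\tau]$, and that some homogeneous point is a limit of points of $\Theta_0\setminus\Theta_{\rm hom}$. Then for some $c>0$, with probability tending to one, $\dist(\hat\theta,\Theta_{\rm hom})\ge c$ and $\LR(\Theta_{\rm hom})\ge cM_n$.
\item If $h$ is non-decreasing on $[\sigma,\tau]$ and $\Theta_0$ meets $\Theta_{\rm hom}$, then $\dist(\hat\theta,\Theta_{\rm hom})\to0$ in probability, whatever $\theta_0$ is.
\item Let $F=\{t\in[\sigma,\tau]:\lambda_0'(t)=0\}$. If, for every $\theta\in\Theta_0\setminus\{\theta_0\}$,
\begin{equation}\label{eq:major}
\int_F\omega h^{4/5}|c_\theta-c_{\theta_0}|^{2/5}>\frac12\int\omega h^{4/5}|c_\theta-c_{\theta_0}|^{2/5},
\end{equation}
then $\hat\theta\to\theta_0$ in probability.
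\end{enumerate}
\end{thm}

In the cure and gamma models, the second assumption in 1.\ holds whenever the population is truly homogeneous and $\lambda_0$ stays away from $\lambda_\pm$, because $\Theta_0$ is then a neighbourhood of $\theta_0$ in $\Theta$. The test for a cure fraction then has a type I error tending to one. By 2., a real cure fraction is estimated as zero when the population hazard does not decrease during the study.

The value of a spurious cure fraction depends on when the patients are seen. Take the Weibull law $S_0(t)=e^{-\sqrt t}$ on $[\sigma,\tau]=[1/4,1]$, with nobody cured. Fit the cure model with $p\in[1/2,1]$, $\lambda_-=1/4$ and $\lambda_+=25$. For every $\pi\in(0.19,0.35)$ and every $\eta>0$, there is a current status design satisfying (C2) under which $\mathbb P[|\hat\pi-\pi|<\eta]\to1$ (Section~\ref{sec:proof3}).

Part 3.\ shows how far the identifiability noted in~\cite{BLN} extends. In the cure and gamma models it covers every step baseline, however short the window. More generally, no parametric form is needed outside $F$, and $F$ need not be known. In the gamma model, \eqref{eq:major} simply says that $F$ carries more than half of the measure $\omega h^{4/5}dt$.

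The fraction one half cannot be lowered for any estimator. Indeed, let $1/h$ be continuous, with slope $\theta_1$ before some time and slope $\theta_2\neq\theta_1$ after it, and choose this time so that both parts have the same weight. For wide enough bounds $\lambda_\pm$, both $\theta_1$ and $\theta_2$ belong to $\Theta_0$. By \eqref{eq:hprime} below, each has a baseline that is constant on one of the two parts. Yet they give the same law to the data.

\section{Conclusion}

A piecewise constant baseline selected by the BIC behaves in two very different ways. If the parameter is regularly identified with an unspecified baseline, the selection of the cuts can be ignored under the conditions of Theorem~\ref{thm:eff}. If it is not identified, the procedure supplies an identifying assumption of its own, namely that the true baseline minimises $J$. This assumption is correct when the baseline is mostly flat. It should be stated whenever a cure fraction or a frailty variance is reported from such a fit.

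Our results have limits. They concern minimisers and near-minimisers of the $L_0$ criterion, and we do not prove that the adaptive ridge iterations reach one. They are pointwise in the true distribution and purely asymptotic. Since $k_n$ grows slowly, the constants may be a rough guide in samples of a few hundred. Exact observations and arbitrarily close visits are excluded by (C2) and would need a separate analysis.

\begin{thebibliography}{99}\small
\bibitem{AS} G.~G. Agarwal and W.~J. Studden. Asymptotic integrated mean square error using least squares and bias minimizing splines. \emph{Ann. Statist.}, 8, 1980.
\bibitem{BM} M.~Baker and A.~Melino. Duration dependence and nonparametric heterogeneity: a Monte Carlo study. \emph{J. Econometrics}, 96, 2000.
\bibitem{BS} D.~L. Barrow and P.~W. Smith. Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. \emph{Quart. Appl. Math.}, 36, 1978.
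\bibitem{BiS} M.~S. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.
\bibitem{BLN} O.~Bouaziz, E.~Lauridsen and G.~Nuel. Regression modelling of interval censored data based on the adaptive ridge procedure. arXiv:1812.09158.
\bibitem{BN} O.~Bouaziz and G.~Nuel. $L_0$ regularisation for the estimation of piecewise constant hazard rates in survival analysis. arXiv:1609.04595.
\bibitem{Bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334, 2002.
\bibitem{B09} L.~Boysen, A.~Kempe, V.~Liebscher, A.~Munk and O.~Wittich. Consistencies and rates of convergence of jump-penalized least squares estimators. \emph{Ann. Statist.}, 37, 2009.
\bibitem{B07} L.~Boysen, V.~Liebscher, A.~Munk and O.~Wittich. Scale space consistency of piecewise constant least squares estimators -- another look at the regressogram. \emph{IMS Lecture Notes Monogr. Ser.}, 55, 2007.
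\bibitem{CTT} X.~Chen, E.~Tamer and A.~Torgovitsky. Sensitivity analysis in semiparametric likelihood models. Cowles Foundation Discussion Paper, 2011.
\bibitem{ER} C.~Elbers and G.~Ridder. True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.}, 49, 1982.
\bibitem{Farewell} V.~T. Farewell. Mixture models in survival analysis: are they worth the risk? \emph{Canad. J. Statist.}, 14, 1986.
\bibitem{FN} F.~Frommlet and G.~Nuel. An adaptive ridge procedure for $L_0$ regularization. \emph{PLoS ONE}, 11, 2016.
\bibitem{GN} E.~Gin\'e and R.~Nickl. Uniform limit theorems for wavelet density estimators. \emph{Ann. Probab.}, 37, 2009.
\bibitem{GrN} R.~Gribonval and M.~Nielsen. Sparse representations in unions of bases. \emph{IEEE Trans. Inform. Theory}, 49, 2003.
\bibitem{HS} J.~Heckman and B.~Singer. A method for minimizing the impact of distributional assumptions in econometric models for duration data. \emph{Econometrica}, 52, 1984.
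\bibitem{Huang} J.~Huang. Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.}, 24, 1996.
\bibitem{LTS} C.-S. Li, J.~M.~G. Taylor and J.~P. Sy. Identifiability of cure models. \emph{Statist. Probab. Lett.}, 54, 2001.
\bibitem{Massart} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{MV} S.~A. Murphy and A.~W. van der Vaart. Semiparametric likelihood ratio inference. \emph{Ann. Statist.}, 25, 1997.
\bibitem{RW} G.~Ridder and T.~Woutersen. The singularity of the information matrix of the mixed proportional hazard model. \emph{Econometrica}, 71, 2003.
\bibitem{RBV} M.~Rosenbaum, J.~Beyersmann and M.~Vogt. Piecewise constant hazard estimation with the fused lasso. arXiv:2408.03602.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{WH} Y.~Wu and S.~Halabi. A likelihood ratio testing approach for interval-censored data. arXiv:2606.11439.
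\bibitem{ZML} D.~Zeng, L.~Mao and D.~Y. Lin. Maximum likelihood estimation for semiparametric transformation models with interval-censored data. \emph{Biometrika}, 103, 2016.
\bibitem{ZHH} Y.~Zhang, L.~Hua and J.~Huang. A spline-based semiparametric maximum likelihood estimation method for the Cox model with interval-censored data. \emph{Scand. J. Statist.}, 37, 2010.
\end{thebibliography}

\clearpage
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}
\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Notation and linearisation}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line. $P$ is the law of $X$, $\Pn$ is the empirical measure and $\nu_n=n(\Pn-P)$. Probabilities are outer probabilities where necessary.

For a bounded function $r$ on $[\sigma,\tau]\times\mathcal Z$, put $r(0,z)=r(\infty,z)=0$, $\|r\|^2=\E\int r(t,Z)^2dt$ and
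\[
Ar(X)=\frac{r(L,Z)-r(R,Z)}{S_0(L\mid Z)-S_0(R\mid Z)},\qquad Q(r)=P(Ar)^2 .
\]
By (C1) and (C2), the probability of each interval between visits is bounded below uniformly on $\Theta\times\cL$. Hence $\|Ar\|_\infty\le C\|r\|_\infty$. Summing over these intervals gives $PAr=0$ and
\begin{equation}\label{eq:Q}
Q(r)=\E\Big[\int w(t,Z)r(t,Z)^2dt-\iint\kappa(s,t,Z)r(s,Z)r(t,Z)\,ds\,dt\Big].
\end{equation}
Here $w$ is Lipschitz in $t$ and bounded above and below. The kernel $\kappa$ is bounded and satisfies $\int|\kappa(s,t,z)-\kappa(s,t',z)|ds\le C|t-t'|$. Moreover
\begin{equation}\label{eq:equiv}
c\|r\|^2\le Q(r)\le C\|r\|^2 .
\end{equation}
For the lower bound, write $r(V_i,Z)$ as the sum of its increments between visits. The Cauchy--Schwarz inequality bounds $r(V_i,Z)^2$ by the conditional mean of $(Ar)^2$ given $Z$ and the visits. Then sum over $i\le N$ and use (C2).

The \emph{residual} of $(\theta,\Lambda)$ is $r(t,z)=G(\theta,\Lambda(t),z)-S_0(t\mid z)$. The likelihood ratio of one observation is $1+Ar\in[c,C]$. Thus $Q(r)$ is the chi-squared divergence, and
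\begin{equation}\label{eq:KL}
-2P\log(1+Ar)\ge cQ(r),\qquad -2P\log(1+Ar)=Q(r)\{1+O(\|r\|_\infty)\}.
\end{equation}
The set $\Theta\times\cL$ is compact for uniform convergence and $r$ depends continuously on $(\theta,\Lambda)$. Therefore $\Theta_0$ is compact, and $Q(r)\to0$ implies $\|r\|_\infty+\dist(\theta,\Theta_0)\to0$.

For $\theta$ in a compact neighbourhood of $\Theta_0$ in $\Theta$, define $\psi_\theta$ and $\gamma_\theta$ by
\[
G(\theta,\psi_\theta(t,z),z)=S_0(t\mid z),\qquad \gamma_\theta(t,z)=\partial_uG(\theta,\psi_\theta(t,z),z).
\]
For $\theta\in\Theta_0$ we have $\psi_\theta=\Lambda_\theta$. By the implicit function theorem, $\psi_\theta(t,z)=\Phi_{\theta,z}(\Lambda_0(t))$, where $\Phi$, $\Phi'$ and $\Phi''$ are jointly continuous. This has three consequences.
\begin{itemize}
\item $\gamma_\theta$ is Lipschitz in $t$ and bounded away from zero. The \emph{linearised residual} $\bar r=\gamma_\theta(\Lambda-\psi_\theta)$ satisfies $|r-\bar r|\le Cr^2$.
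\item The variation of $\partial_t\psi_\theta$ on an open interval $I$ is at most $C\mu(I)$, where $\mu$ is the sum of Lebesgue measure and the total variation measure of $\lambda_0$.
\item If $\lambda_0$ is differentiable at $t$, then $\psi_\theta(\cdot,z)$ has a second order Taylor expansion at $t$, uniformly in $(\theta,z)$. Its second derivative is $\Phi'_{\theta,z}(\Lambda_0)\lambda_0'+\Phi''_{\theta,z}(\Lambda_0)\lambda_0^2$, which is continuous in $(\theta,z)$.
\end{itemize}
In particular $J$ is continuous on $\Theta_0$, by dominated convergence.

\section{Two deviation inequalities}

Both lemmas follow the usual pattern of model selection theory~\cite{Massart}. The first is used for remainders. The second has the sharp constant needed for the leading term.

\begin{lem}\label{lem:crude}
For $0\le k\le n$, let $\mathcal F_k$ be a class of functions with a $1/n$-net in supremum norm of size at most $n^{C(k+1)}$. With probability tending to one, for all $k$ and $f\in\mathcal F_k$,
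\[
|\nu_nf|\le C\Big\{\sqrt{nPf^2\,(k+1)\log n}+\|f\|_\infty(k+1)\log n+\log n\Big\}.
\]
\end{lem}

\begin{proof}
Apply Bernstein's inequality at level $(C+1)(k+1)\log n$ to each element of the net, and take a union bound. Passing from $f$ to the nearest element changes $\nu_nf$ by at most $2$ and the bound by $O(\log n)$.
\end{proof}

\begin{lem}\label{lem:sharp}
Let $(E_\alpha)$ be a finite family of linear spaces of bounded functions $r$, of dimensions $d_\alpha$. Let $\sum_\alpha e^{-x_\alpha}\le1$, $y_\alpha=x_\alpha+\log n$ and $\delta\le1$. All of these may depend on $n$. With probability tending to one, for all $\alpha$ and all $r\in E_\alpha$ with $\|r\|_\infty\le\delta$,
\[
\nu_n(Ar)\le\big(\sqrt{nQ(r)}+1\big)\big(2\sqrt{d_\alpha}+\sqrt{2y_\alpha}\big)+C\delta y_\alpha .
\]
\end{lem}

\begin{proof}
For an integer $1\le l\le C\sqrt n$, let $\zeta$ be the supremum of $\nu_n(Ar)$ over $r\in E_\alpha$ with $\|r\|_\infty\le\delta$ and $nQ(r)\le l^2$. Expanding in an orthonormal basis gives $\E\zeta\le l\sqrt{d_\alpha}$. The functions $Ar$ are centred and bounded by $b=C\delta$. Bousquet's inequality~\cite{Bousquet} states that, with probability at least $1-e^{-y}$,
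\[
\zeta\le\E\zeta+\sqrt{2y(l^2+2b\E\zeta)}+by/3 .
\]
The right-hand side is at most $2\E\zeta+l\sqrt{2y}+4by/3$. Take $y=y_\alpha$ and a union bound over $l$ and $\alpha$.
\end{proof}

\section{A lower bound for the criterion}\label{sec:lower}

We use two deterministic partitions of $[\sigma,\tau]$ into half-open cells. The \emph{coarse} partition is formed by the quantiles of $\mu$. It has at most $N_c=\lceil k_n\sqrt{\log n}\rceil$ cells, whose interiors have $\mu$-measure at most $C/N_c$. On each of them, $\psi_\theta(\cdot,z)$ is within $CN_c^{-2}$ of an affine function. The \emph{fine} partition is the common refinement of the coarse one and of the partition into $\lceil n^{1/3}\rceil$ equal parts. It has $N_f\asymp n^{1/3}$ cells.

Given a fit, call a coarse cell \emph{crowded} if it contains at least two cuts. Let $U$ be the union of the crowded cells and $K_U$ the number of cuts in $U$. Let $\cC^-$ be obtained from $\cC$ by keeping only one cut in each crowded cell, so that $|\cC^-|\le K-K_U/2$. Put
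\[
r_1=\bar r\,1_{U^c},\qquad r_2=\bar r\,1_U .
\]
Moving $\theta$ to the nearest point of a fixed $1/n$-net of $\Theta$, of size $O(n^d)$, changes $D_n$ by $O(1)$ and $r$ by $O(1/n)$. This has no effect on the conclusions below, so in this section $\theta$ is taken in the net.

\begin{lem}\label{lem:lower}
Fix $H>0$. There are a constant $C_H$, a sequence $\eta_n\to0$ and events of probability tending to one on which every fit with $D_n(\xi)\le HM_n$ satisfies
\begin{gather}
\|r\|_\infty+\dist(\theta,\Theta_0)\le\eta_n,\qquad nQ(r)+K\log n\le C_HM_n,\label{eq:rate}\\
|Q(r)-Q(r_1)-Q(r_2)|\le\eta_nk_n^{-4},\label{eq:split}\\
D_n(\xi)\ge nQ(r_1)+|\cC^-|\log n+\tfrac15nQ(r_2)+\tfrac16K_U\log n-\eta_nM_n .\label{eq:lower}
\end{gather}
\end{lem}

\begin{proof}
All bounds hold on events of probability tending to one. The $o(\cdot)$ terms are uniform over the fits considered.

\emph{Step 1: localisation.} The class $\{\log(1+Ar):(\theta,\Lambda)\in\Theta\times\cL\}$ has $\varepsilon$-entropy $O(1/\varepsilon)$ in supremum norm, because $\cL$ is a bounded Lipschitz class. It is therefore Donsker~\cite[Chapter 19]{vdV}, and the supremum of $|\nu_n|$ over it is $O_P(\sqrt n)$. By \eqref{eq:KL}, $D_n\le HM_n$ implies $nQ(r)+K\log n\le\sqrt n\log n$. Hence $K\le\sqrt n$ and $\|r\|_\infty+\dist(\theta,\Theta_0)\le\delta_n$ for a deterministic $\delta_n\to0$. We may take $\delta_n\ge n^{-1/3}$.

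\emph{Step 2: quadratic expansion.} Let $\Lambda^f$ be the linear interpolant of $\Lambda$ at the ends of the fine cells, and let $r^f=\gamma_\theta(\Lambda^f-\psi_\theta)$. The function $\Lambda^f-\Lambda$ is $O(n^{-1/3})$ and vanishes on the fine cells without a cut. Thus
\begin{equation}\label{eq:fine}
\|r^f-\bar r\|_\infty\le Cn^{-1/3},\qquad n\|r^f-\bar r\|^2\le CK .
\end{equation}
Write $\Sigma=nQ(r)+(K+1)\log n$. Let $r^\circ$ be either $\bar r$ or $r^f$, and let $f=\log(1+Ar)-Ar^\circ$. Then $\|f\|_\infty\le C\delta_n$ and $nPf^2\le C\delta_n^2nQ(r)+CK=o(\Sigma)$. For $K=k$, the nets required by Lemma~\ref{lem:crude} are obtained by rounding the cuts and the hazard values to precision $n^{-3}$. That lemma and \eqref{eq:KL} give
\begin{equation}\label{eq:quad}
D_n=nQ(r^\circ)-2\nu_n(Ar^\circ)+K\log n+o(\Sigma)+O(\log n),
\end{equation}
and $nQ(r^\circ)=nQ(r)+o(\Sigma)$.

\emph{Step 3: the rate.} Fix $\theta$, $K$ and the $K$-tuple of fine cells containing the cuts. Then $r^f$ belongs to the space of functions $\gamma_\theta(s-a\psi_\theta)$, where $a\in\mathbb R$ and $s$ is a linear spline with knots at the ends of these cells. This space has dimension at most $2K+3$. An admissible weight is $x_\alpha=K\log N_f+C\log n$, and $\log N_f=\frac13\log n+O(1)$. Lemma~\ref{lem:sharp} yields
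\[
2\nu_n(Ar^f)\le2\sqrt{nQ(r)}\sqrt{\tfrac23K\log n+C\log n}+o(\Sigma)\le\big(\sqrt{2/3}+o(1)\big)\Sigma+C\log n .
\]
By \eqref{eq:quad}, $D_n\ge c\Sigma-C\log n$. This proves \eqref{eq:rate}.

It follows that $K=O(k_n)$ and that $U$ has Lebesgue measure $|U|\le CK/N_c\to0$. The functions $r_1$ and $r_2$ have disjoint supports, so only the kernel in \eqref{eq:Q} contributes to their cross term. This term is at most $C|U|^{1/2}\|r_1\|\|r_2\|$, which proves \eqref{eq:split}.

\emph{Step 4: the noise outside $U$.} A coarse cell that is not crowded consists of at most two intervals on which $\Lambda$ is affine. Each of them shares an endpoint with the cell. Keeping that endpoint, shorten the interval to the largest possible length of the form $(\tau-\sigma)(1+1/\log n)^{-i}\ge1/n$, $i\in\mathbb N$. Delete it if there is no such length. Let $r_1'$ be the restriction of $\bar r$ to the shortened intervals.

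Suppose that a part $I'$ is removed from an interval $I$ that is not deleted. Then $|I'|\le|I|/\log n$. An affine function $a$ satisfies $\sup_Ia^2\le4|I|^{-1}\int_Ia^2$, and $\Lambda-\psi_\theta$ is affine on $I$ up to $O(N_c^{-2})$. Hence, for each $z$,
\[
\int_{I'}\bar r^2\le\frac C{\log n}\Big(\int_I\bar r^2+|I|N_c^{-4}\Big).
\]
The deleted intervals have total length $O(N_c/n)$. Consequently $n\|r_1-r_1'\|^2=o(M_n)$.

There are $O(\log^2n)$ possible lengths. So $U$ and the shortened intervals range over a list of size $\exp\{O(N_c\log\log n)\}=e^{o(M_n)}$. Lemma~\ref{lem:crude} with $k=O(k_n)$ then gives $\nu_n(A(r_1-r_1'))=o(M_n)$. Given $\theta$ and an element of the list, $r_1'$ lies in a space of dimension at most $6N_c=o(M_n)$, spanned by the restrictions of $\gamma_\theta$, $t\gamma_\theta$ and $\gamma_\theta\psi_\theta$ to the intervals. Lemma~\ref{lem:sharp} with $x_\alpha=o(M_n)$ gives $\nu_n(Ar_1')\le o(M_n)$. Therefore $\nu_n(Ar_1)\le o(M_n)$.

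\emph{Step 5: the noise inside $U$.} By \eqref{eq:fine} and Lemma~\ref{lem:crude}, we may replace $r_2$ by $r^f1_U$ at a cost $o(M_n)$. This function lies in a space of dimension $O(k_n)$, determined by $\theta$, by $U$ and by a set of at most $K_U$ fine cells. The logarithm of the number of sets of at most $i\ge1$ fine cells is bounded by
\[
i\log(eN_f/i)=i\log(N_f/k_n)+i\log(ek_n/i)\le i\log(N_f/k_n)+k_n .
\]
Now $\log(N_f/k_n)=\frac2{15}\log n+O(\log\log n)$, and there are at most $2^{N_c}$ choices of $U$. We can therefore take $x_\alpha=\frac2{15}K_U\log n+o(M_n)$. Lemma~\ref{lem:sharp} gives
\[
2\nu_n(Ar_2)\le2\sqrt{nQ(r_2)\cdot\tfrac4{15}K_U\log n}+o(M_n)\le\tfrac45nQ(r_2)+\tfrac13K_U\log n+o(M_n).
\]
Insert the results of Steps 4 and 5 into \eqref{eq:quad} with $r^\circ=\bar r$. Using \eqref{eq:split} and $K-K_U/3\ge|\cC^-|+K_U/6$, we obtain \eqref{eq:lower}.
\end{proof}

\section{Approximation by piecewise constant hazards}\label{sec:approx}

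The next two lemmas are deterministic. They extend the classical free-knot asymptotics~\cite{BS} to hazards of bounded variation, to the non-local form $Q$ and to a moving parameter $\theta$.

\begin{lem}\label{lem:liminf}
Consider fits, indexed by $n$ in an infinite set, such that $\theta_n\to\theta\in\Theta_0$, $K=O(k_n)$ and $\|\bar r\|=O(k_n^{-2})$. For every continuous $\varphi>0$ on $[\sigma,\tau]$,
\[
\liminf\Big\{k_n^4Q(r_1)+k_n^{-1}\sum_{c\in\cC^-}\varphi(c)\Big\}\ge\frac54\int\varphi^{4/5}j_\theta .
\]
\end{lem}

\begin{proof}
Pass to a subsequence along which the lower limit is attained and $\sum_n|U_n|<\infty$. Almost every $t$ is then outside $U_n$ for large $n$.

We first remove the kernel from $Q$. Divide $[\sigma,\tau]$ into $m=\lceil\log n\rceil$ equal blocks. Write $r_1=a+b$, where $a(\cdot,z)$ is the blockwise average of $r_1(\cdot,z)$. Then $\|a\|,\|b\|\le\|r_1\|$, and $b(\cdot,z)$ has mean zero on each block. Since $w$ is Lipschitz, $|\E\int wab|\le Cm^{-1}\|r_1\|^2$. For any $f\in L^2$, the function $t\mapsto\int\kappa(s,t,z)f(s)ds$ is H\"older of order $1/2$ with constant $C\|f\|_{L^2}$. So each kernel term involving $b$ is $O(m^{-1/2}\|r_1\|^2)$. As $Q(a)\ge0$, \eqref{eq:Q} gives
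\[
Q(r_1)\ge\E\int wb^2-o(k_n^{-4}).
\]

Split $U^c$ at the cuts and at the ends of the blocks. On each resulting interval $I$, the function $\Lambda$ is affine and $a$ is constant in time. Also, $w$ and $\gamma_{\theta_n}$ vary on $I$ by a factor $1+O(1/m)$. Thus, for every $t\in I$ and every $z$,
\[
\int_Iwb^2\ge w(t,z)\gamma_{\theta_n}(t,z)^2\,\cE(\psi_{\theta_n}(\cdot,z),I)-\frac Cm\int_I(b^2+r_1^2).
\]
The left end of $I$ is the start of a block, a cut outside $U$, or the right end of a crowded cell. So all but at most $m$ of the intervals can be matched with distinct points of $\cC^-$, at distance $o(1)$. Let $I_n(t)$ be the interval containing $t$. Average the last display over $t\in I$, sum over $I$ and use the uniform continuity of $\varphi$. The quantity in the lemma is then at least $\int_{U^c}F_n(t)dt-o(1)$, where
\[
F_n(t)=\frac{k_n^4}{|I_n(t)|}\E\big[w(t,Z)\gamma_{\theta_n}(t,Z)^2\cE(\psi_{\theta_n}(\cdot,Z),I_n(t))\big]+\frac{\varphi(t)}{k_n|I_n(t)|}\ge0 .
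\]

Let $\lambda_0$ be differentiable at $t$. We have $|I_n(t)|\to0$, and $\cE(s\mapsto s^2/2,I)=|I|^5/720$. The uniform Taylor expansion of Section~\ref{sec:prelim} therefore gives
\[
\cE(\psi_{\theta_n}(\cdot,z),I_n(t))=\{\lambda_\theta'(t)^2+o(1)\}|I_n(t)|^5/720
\]
uniformly in $z$. With $x=k_n|I_n(t)|$, this reads $F_n(t)=\{j_\theta(t)^5+o(1)\}x^4/4+\varphi(t)/x$. Finally, $\inf_{x>0}(j^5x^4/4+\varphi/x)=\frac54\varphi^{4/5}j$, and Fatou's lemma concludes the proof.
\end{proof}

\begin{lem}\label{lem:limsup}
For $\theta\in\Theta_0$ and $\eta>0$ there are deterministic fits $(\theta,\cC_n,\Lambda_n)$ such that $\|r\|_\infty\to0$ and $\limsup\{k_n^4Q(r)+K/k_n\}\le\frac54J(\theta)+\eta$.
\end{lem}

\begin{proof}
Divide $[\sigma,\tau]$ into $m$ open blocks $B$ of equal length $\Delta$. If $\lambda_\theta$ stays in a compact subset of $(\lambda_-,\lambda_+)$ on $B$, let $d_B$ be the average of $\lambda_\theta'$ on $B$. Otherwise let $d_B=0$. Let $\cV_B$ be the variation of $\lambda_\theta(t)-d_Bt$ on $B$. Let $W_B$ be the average of $W_\theta$ on $B$, and put $j_B=(W_Bd_B^2/180)^{1/5}$.

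Let $m\to\infty$ and let $B$ be the block containing $t$. For almost every $t$ we have $d_B\to\lambda_\theta'(t)$, because $\lambda_\theta'=0$ almost everywhere on $\{\lambda_\theta=\lambda_\pm\}$. By Lebesgue's differentiation theorem for measures, $\cV_B/\Delta\to0$ almost everywhere. Both step functions are bounded in $L^1$, so the powers $2/5$ of their absolute values are uniformly integrable. Hence
\begin{equation}\label{eq:blocks}
\sum_B\Delta j_B\to J(\theta),\qquad e_m:=\sum_B\cV_B^{2/5}\Delta^{3/5}\to0 .
\end{equation}
Now fix $m$. On each block write $\Lambda_\theta=q+y$ with $q(t)=d_Bt^2/2$. We approximate the two terms separately.

If $d_B=0$, put $q_n=0$. Otherwise divide $B$ into $\lceil k_nj_B\Delta\rceil$ intervals of equal length $\ell$. Let $q_n$ be the linear spline equal to $q-d_B\ell^2/12$ at the interior nodes and to $q$ at the ends of $B$. The function $k_n^2(q_n-q)$ is bounded. Apart from the first and last intervals, it is $\ell$-periodic, with mean zero and mean square $(k_n\ell)^4d_B^2/720$. It therefore tends weakly to zero, and the kernel term of \eqref{eq:Q} vanishes in the limit. Summing over the blocks,
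\[
k_n^4Q(\gamma_\theta(q_n-q))\to\tfrac14\sum_B\Delta j_B .
\]

For $y$ we use an adaptive partition as in~\cite{BiS}. If $\cV_B=0$, put $y_n=y$. Otherwise let $N_B=\lceil k_n\cV_B^{2/5}\Delta^{3/5}\rceil$. Divide $B$ into at most $2N_B$ open intervals, each of length at most $\Delta/N_B$, on which $y'$ has variation at most $\cV_B/N_B$. The linear interpolant $y_n$ satisfies $|y_n-y|\le\Delta\cV_B/N_B^2$ on $B$. Summing over the blocks gives $k_n^4\int(y_n-y)^2\le e_m$.

Put $\Lambda_n=q_n+y_n$ on the blocks and $\Lambda_n=\Lambda_\theta$ on $[0,\sigma]$. This function is continuous. Its slopes are averages of $\lambda_\theta$ on the blocks where $d_B=0$, and they are within $o(1)$ of such averages on the other blocks. So $\Lambda_n\in\cL$ for large $n$. By the triangle inequality for $Q^{1/2}$,
\[
\limsup k_n^4Q(r)\le\Big\{\Big(\tfrac14\sum_B\Delta j_B\Big)^{1/2}+Ce_m^{1/2}\Big\}^2,\qquad \limsup\frac K{k_n}\le\sum_B\Delta j_B+2e_m .
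\]
In view of \eqref{eq:blocks}, it remains to take $m$ large.
\end{proof}

If the cuts must belong to a grid of mesh $o(k_n^{-2})$, round the cuts of $\Lambda_n$ to the grid and interpolate $\Lambda_n$ at the new cuts. The result stays in $\cL$ and is uniformly within $o(k_n^{-2})$ of $\Lambda_n$. Lemma~\ref{lem:limsup} thus remains true. Together with the next section, this shows that the minimiser over such a grid is a near-minimiser.

\section{Proof of Theorem~\ref{thm:main}}

\textsc{Proof of 1.} For the fits of Lemma~\ref{lem:limsup}, $D_n-K\log n$ has mean $nQ(r)(1+o(1))$ by \eqref{eq:KL}, and variance $O(M_n)$. This gives the upper bound.

For the lower bound, let $H<\frac54\min_{\Theta'}J$, and use the events of Lemma~\ref{lem:lower} for the constant $\max(H,1)$. Suppose that, for infinitely many $n$, the event contains an outcome for which some fit with $\theta_n\in\Theta'$ has $D_n\le HM_n$. Select such fits. By \eqref{eq:rate}, along a subsequence $\theta_n\to\theta\in\Theta'\cap\Theta_0$. Then \eqref{eq:lower} and Lemma~\ref{lem:liminf} with $\varphi=1$ give $H\ge\frac54J(\theta)$, a contradiction.

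\medskip\noindent\textsc{Proof of 2.} By 1., there is a deterministic $\eta_n'\to0$ such that, with probability tending to one, $D_n(\hat\xi)\le(\frac54J_*+\eta_n')M_n$ and \eqref{eq:rate}--\eqref{eq:lower} hold. It suffices to prove the limits along any sequence of outcomes with these properties.

Every subsequence has a further subsequence along which $\hat\theta\to\theta\in\Theta_0$, $k_n^4Q(r_1)\to Q_\infty$, and $k_n^{-1}\sum_{c\in\cC^-}\delta_c$ converges weakly to a finite measure $\Xi$. By Lemma~\ref{lem:liminf},
\begin{equation}\label{eq:phi}
Q_\infty+\int\varphi\,d\Xi\ge\frac54\int\varphi^{4/5}j_\theta\qquad\text{for all continuous }\varphi>0 .
\end{equation}
Compare the case $\varphi=1$ with \eqref{eq:lower}. This forces $J(\theta)=J_*$, $k_n^4Q(r_2)\to0$, $K_U/k_n\to0$, and equality in \eqref{eq:phi} at $\varphi=1$.

Now take $\varphi=1+\varepsilon\varphi_1$ with $\varphi_1$ continuous, and differentiate \eqref{eq:phi} at $\varepsilon=0$. We get $\int\varphi_1d\Xi=\int\varphi_1j_\theta$. Thus $\Xi=j_\theta(t)dt$, which has mass $J_*$, and $Q_\infty=J_*/4$. Since $|\cC\setminus\cC^-|\le K_U$, the statements on the cuts follow. The statement on $\hat\chi^2=Q(r)$ follows from \eqref{eq:split}.

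\medskip\noindent\textsc{Proof of 3.} The maximiser of $\pl$ on $\Theta'$ defines a fit with the same cuts as $\hat\xi$. Hence $\LR(\Theta')\ge\min_{\xi:\theta\in\Theta'}D_n(\xi)-D_n(\hat\xi)$. By 1., the right-hand side divided by $M_n$ tends to $\frac54(\min_{\Theta'}J-J_*)\in(0,\infty]$. \qed

\section{Proof of Theorem~\ref{thm:eff}}\label{sec:proof2}

\emph{The least favourable direction.} Let $\dot G$ and $\gamma$ be $\partial_\theta G$ and $\partial_uG$ at $(\theta_0,\Lambda_0(t),z)$. By \eqref{eq:equiv}, for each $i\le d$ there is a unique $v_i^*\in L^2[\sigma,\tau]$ minimising $Q(\dot G_i-\gamma v)$. Put $e=\dot G-\gamma v^*$. The efficient score is $s^*=Ae$, and $\cI=Ps^*s^{*\top}$. By \eqref{eq:Q}, the normal equation is
\[
W_{\theta_0}(t)v^*(t)=\E\Big[\gamma(t,Z)\Big\{w(t,Z)\dot G(t,Z)-\int\kappa(s,t,Z)e(s,Z)ds\Big\}\Big].
\]
The right-hand side is bounded, so $v^*$ and $e$ are bounded. It is then Lipschitz, and so is $v^*$. All directions $v$ are extended linearly to $[0,\sigma]$ with $v(0)=0$.

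Let $\dot\ell_\theta$ be the score for $\theta$ and $\dot\ell_\Lambda[v]$ the score for $\Lambda$ in the direction $v$. They are Lipschitz functions of $(\theta,\Lambda,v)$ in supremum norm. As in Step 1 of Lemma~\ref{lem:lower}, they form a Donsker class when $v$ ranges over a bounded Lipschitz class. A score $\dot\ell$ evaluated at $(\theta,\Lambda)$ is centred under that parameter, which means that
\begin{equation}\label{eq:centre}
P\dot\ell=-P(\dot\ell\,Ar).
\end{equation}

\emph{Rates.} Call a random sequence $\tilde\theta$ \emph{admissible} if $\pl(\tilde\theta)\ge\pl(\hat\theta)-O_P(1)$. Let $\tilde\Lambda\in\cL(\hat\cC)$ attain $\pl(\tilde\theta)$, and let $\tilde r$ be the residual. In both cases (a) and (b), this fit has $D_n\le O_P(M_n)$. By \eqref{eq:rate}, $|\hat\cC|=O_P(k_n)$, $Q(\tilde r)=O_P(k_n^{-4})$, and $(\tilde\theta,\tilde\Lambda)$ tends uniformly to $(\theta_0,\Lambda_0)$ in probability. With $a=\tilde\theta-\theta_0$ and $f=\tilde\Lambda-\Lambda_0$,
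\begin{equation}\label{eq:taylor}
\tilde r=a^\top\dot G+\gamma f+O(|a|^2+f^2),\qquad Q(a^\top\dot G+\gamma f)=a^\top\cI a+Q(\gamma(f+a^\top v^*)).
\end{equation}
As $\cI$ is non-singular, $|a|+\|f\|=O_P(k_n^{-2})$.

Let $\Delta_n$ be the largest gap between consecutive points of $\hat\cC\cup\{\sigma,\tau\}$. Then
\begin{equation}\label{eq:mesh}
\Delta_n\log n\to0\quad\text{in probability.}
\end{equation}
This is clear in case (b). In case (a), every such gap $I$ has $\cE(\Lambda_0,I)\le\|\hat\Lambda-\Lambda_0\|^2=O_P(k_n^{-4})$. On the other hand, \eqref{eq:F} gives $\cE(\Lambda_0,I)\ge n^{-o(1)}$ whenever $|I|\ge\eta/\log n$, for any fixed $\eta>0$.

The next lemma is the key step. Its bound by scales has a counterpart for thresholded wavelet estimators in~\cite{GN}, where the coarsest levels are left unthresholded, much as in our case (b).

\begin{lem}\label{lem:score}
If $\tilde\theta$ is admissible, then $\Pn\dot\ell_\Lambda[v^*]=o_P(n^{-1/2})$ at $(\tilde\theta,\tilde\Lambda)$. Moreover, there is $\tilde v$ with $\|\tilde v-v^*\|_\infty=o_P(1)$ and a constant $t_0>0$ such that, with probability tending to one, $\tilde\Lambda-a^\top\tilde v\in\cL(\hat\cC)$ for all $|a|\le t_0$, and $\Pn\dot\ell_\Lambda[\tilde v]=0$.
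\end{lem}

\begin{proof}
We work coordinate by coordinate. Let $v$ be a random direction with bounded Lipschitz constant and $\|v\|_\infty=O_P(n^{-1/9})$. Asymptotic equicontinuity and \eqref{eq:centre} give
\begin{equation}\label{eq:small}
\Pn\dot\ell_\Lambda[v]=o_P(n^{-1/2})+O_P(k_n^{-2}n^{-1/9})=o_P(n^{-1/2}).
\end{equation}

We first deal with the bounds $\lambda_\pm$. Choose $\delta>0$ with $\lambda_-+2\delta\le\lambda_0\le\lambda_+-2\delta$. Call a gap \emph{bad} if the slope of $\tilde\Lambda$ on it is within $\delta$ of $\lambda_-$ or $\lambda_+$. The slope on $[0,\sigma]$ is consistent, so it is eventually not within $\delta$ of either bound. On a bad gap $I$, the derivative of $\tilde\Lambda-\Lambda_0$ has constant sign and modulus at least $\delta$. Hence $\int_I(\tilde\Lambda-\Lambda_0)^2\ge\delta^2|I|^3/12$. By H\"older's inequality, the bad gaps have total length
\[
O_P(k_n^{2/3}k_n^{-4/3})=O_P(n^{-1/9}).
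\]
Let $v^\circ$ be obtained from $v^*$ by setting its derivative to zero on the bad gaps. Then \eqref{eq:small} applies to $v^*-v^\circ$.

Let $v^{(i)}$ be the linear interpolant of $v^\circ$ at $0$, at the points of $\hat\cC$, and at the ends of $2^i$ equal subintervals of $[\sigma,\tau]$. These functions are uniformly Lipschitz and constant on the bad gaps. Small multiples of them, of a size that does not depend on $i$ or $n$, can therefore be added to $\tilde\Lambda$ without leaving $\cL$. Put $\tilde v=v^{(0)}$. This direction adds no cut, so $\Pn\dot\ell_\Lambda[\tilde v]=0$ by the definition of $\tilde\Lambda$. By \eqref{eq:mesh}, $\tilde v$ tends uniformly to $v^*$.

For $i\ge1$, let $u_i=v^{(i)}-v^{(i-1)}$. Then $\|u_i\|_\infty\le Cb_i$ with $b_i=\min(2^{-i},\Delta_n)$. The function $\tilde\Lambda\pm tu_i$ has at most $2^i$ additional cuts, and $(\tilde\theta,\hat\cC,\tilde\Lambda)$ minimises the criterion up to $O_P(1)$. So, with probability tending to one, the gain in log-likelihood is at most $2^i\log n$, simultaneously for all $i\ge1$ and all $0<t\le t_0$. A Taylor expansion in $t$ gives
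\[
|\Pn\dot\ell_\Lambda[u_i]|\le\frac{2^i\log n}{nt}+Ctb_i^2 .
\]
Choose $t=\min\{t_0,b_i^{-1}(2^i\log n/n)^{1/2}\}$. Let $i_n$ be the largest $i$ with $2^i\le n^{1/4}$. Since $\sum_i2^{i/2}b_i\le C\Delta_n^{1/2}$,
\[
\sum_{i=1}^{i_n}|\Pn\dot\ell_\Lambda[u_i]|\le C\sqrt{\frac{\Delta_n\log n}{n}}+C\frac{n^{1/4}\log n}{n}=o_P(n^{-1/2})
\]
by \eqref{eq:mesh}. Finally, \eqref{eq:small} applies to $v^\circ-v^{(i_n)}$, which is uniformly $O(n^{-1/4})$.
\end{proof}

\noindent\textsc{Proof of 1.} Let $\tilde\theta$ be admissible, and let $\tilde s=\dot\ell_\theta-\dot\ell_\Lambda[v^*]$ at $(\tilde\theta,\tilde\Lambda)$. Then $\tilde s-s^*$ is $O_P(k_n^{-2})$ in $L^2(P)$. The function $s^*$ is bounded and orthogonal to every $A(\gamma f)$. So \eqref{eq:centre} and \eqref{eq:taylor} give
\[
P\tilde s=-P(s^*A\tilde r)+O_P(k_n^{-4})=-\cI(\tilde\theta-\theta_0)+O_P(k_n^{-4}).
\]
Note that $k_n^{-4}=o(n^{-1/2})$. By Lemma~\ref{lem:score} and asymptotic equicontinuity,
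\begin{equation}\label{eq:score}
\Pn\dot\ell_\theta(\tilde\theta,\tilde\Lambda)=\Pn s^*-\cI(\tilde\theta-\theta_0)+o_P(n^{-1/2}).
\end{equation}
For $\tilde\theta=\hat\theta$ the left-hand side vanishes with probability tending to one. This proves 1.

\medskip\noindent\textsc{Proof of 2.} We use the two-sided argument of~\cite{MV}. By 1., the right-hand side of \eqref{eq:score} equals $\cI(\hat\theta-\tilde\theta)+o_P(n^{-1/2})$. Let $\tilde\theta$ be admissible and consider the path $a\mapsto(\tilde\theta+a,\tilde\Lambda-a^\top\tilde v)$. For $a=o_P(1)$, the Hessian of the log-likelihood of one observation along this path converges uniformly to the Hessian at $0$ along $(\theta_0+a,\Lambda_0-a^\top v^*)$. The latter has mean $-\cI$. Hence, for any $a=O_P(n^{-1/2})$,
\begin{equation}\label{eq:path}
\pl(\tilde\theta+a)-\pl(\tilde\theta)\ge na^\top\cI(\hat\theta-\tilde\theta)-\tfrac n2a^\top\cI a+o_P(1).
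\end{equation}
Starting from $\hat\theta$, this shows that $\theta_0$ is admissible. The maximiser $\tilde\theta$ of $\pl$ on $\Theta'$ is then admissible too.

Put $a=\hat\theta-\tilde\theta$, and let $a_{(1)}$ consist of its $d_1$ tested coordinates. By 1., $\sqrt n\,a_{(1)}$ is asymptotically $\mathcal N(0,(\cI^{-1})_{11})$. The likelihood equations for the free coordinates show that the corresponding components of $\cI a$ are $o_P(n^{-1/2})$. Hence $a=O_P(n^{-1/2})$. Apply \eqref{eq:path} from $\tilde\theta$ with increment $a$, and from $\hat\theta$ with increment $-a$. This gives
\[
\LR(\Theta')=na^\top\cI a+o_P(1)=na_{(1)}^\top\{(\cI^{-1})_{11}\}^{-1}a_{(1)}+o_P(1),
\]
and the result follows. \qed

\section{Proof of Theorem~\ref{thm:cure} and of the Weibull example}\label{sec:proof3}

Write $G'$ and $G''$ for the derivatives in $u$ at $(\theta,\Lambda_\theta(t))$. The first two moments of $Y$ given $T>t$ are $-G'/G$ and $G''/G$. Thus $c_\theta=GG''/G'^2-1$ and $h=-\lambda_\theta G'/G$. Differentiating the last identity gives, almost everywhere,
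\begin{equation}\label{eq:hprime}
G'\lambda_\theta'=-S_0(h'+h^2c_\theta).
\end{equation}
Since $W_\theta=wG'^2$, this is \eqref{eq:Jfrail}. Note that $c_\theta$ vanishes identically if $\theta$ is homogeneous, and is positive everywhere otherwise.

\medskip\noindent\textsc{Proof of 1.} The function $c_\theta(t)$ is jointly continuous. So there is $\theta\in\Theta_0$ with $0<h^2c_\theta\le\eta$ on $[\sigma,\tau]$. For this $\theta$ we have $|h'+h^2c_\theta|<|h'|$ almost everywhere. Hence $\Theta_*$ is disjoint from $\Theta_{\rm hom}$, and parts 2.\ and 3.\ of Theorem~\ref{thm:main} apply.

\medskip\noindent\textsc{Proof of 2.} If $h'\ge0$, then $|h'+h^2c_\theta|>|h'|$ for every $\theta$ that is not homogeneous. Hence $\Theta_*\subset\Theta_{\rm hom}$.

\medskip\noindent\textsc{Proof of 3.} This is the null space argument of sparse recovery~\cite{GrN}. Put $x=h'+h^2c_{\theta_0}$ and $y=h^2(c_\theta-c_{\theta_0})$. By \eqref{eq:hprime}, $x=0$ almost everywhere on $F$. On the complement of $F$, use $|x+y|^{2/5}\ge|x|^{2/5}-|y|^{2/5}$. Then
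\[
J(\theta)-J(\theta_0)\ge\int_F\omega|y|^{2/5}-\int_{[\sigma,\tau]\setminus F}\omega|y|^{2/5},
\]
which is positive by \eqref{eq:major}. Hence $\Theta_*=\{\theta_0\}$. \qed

\medskip\noindent\textsc{The Weibull example.} Here $-h'/h^2=t^{-1/2}$. The integrand of \eqref{eq:Jfrail} therefore vanishes at $t$ exactly when the cure fraction equals $\pi(t)=e^{-\sqrt t}/(1+\sqrt t)$. On $[1/4,1]$ this function decreases from above $0.40$ to below $0.19$.

The set $\Theta_0$ does not depend on the design. It contains every cure fraction $\pi\le0.35$: the corresponding baseline is $hS_0/(S_0-\pi)\in[1/2,21]$ on the window, and its value on $[0,1/4]$ lies in $[2,4]$.

Given $\pi\in(0.19,0.35)$, choose $t_1$ with $\pi(t_1)=\pi$. For a single visit with density $g$, we have $w=g/\{S_0(1-S_0)\}$. Choose positive Lipschitz densities $g$ such that the probability measure proportional to $\omega(t)dt$ tends to the point mass at $t_1$. Then $J/\int\omega$ converges uniformly on $\Theta_0$ to $|h'(t_1)+h(t_1)^2c_\theta(t_1)|^{2/5}$. This continuous function vanishes only at the cure fraction $\pi$. So for one of these densities, all of $\Theta_*$ is within $\eta/2$ of that value, and part 2.\ of Theorem~\ref{thm:main} gives the claim. \qed

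\end{document}
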